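# Minimum Maximal Flow Problem: Small Weights from Longest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shigeno, Takahashi and Yamamoto proved that every maximal flow of a network with arc set $E$ maximizes a weighted sum of the arc flows with integral weights between $1$ and $|E|$. This theorem fixes the search domain of their algorithm for the minimum maximal flow problem. We prove it directly from the definitions, by merging source and sink and reading the weights off longest paths of unsaturated arcs. The same weights lower the bound $|E|^2$ on the total weight to $\lfloor |E|^2/4\rfloor+1$, which is best possible when parallel arcs are allowed. For integral capacities we also give a short proof that the algorithm stops finitely at an optimum solution.

**Key words:** Maximal flow, Efficient set, Node potential, Longest path

## 1. Introduction

When flow may be added to a network but never withdrawn, augmentation can come to a halt well below the maximum flow value. The flows at which it halts are the maximal flows. They form a set that is in general nonconvex, and one way to search this set is to describe its points as maximizers of positively weighted sums. An algorithm then needs to know how large the weights have to be.

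Consider a finite directed network with node set $V$, arc set $E\neq\emptyset$, source $s$ and sink $t\ne s$. Arc $h$ runs from $\partial^+h$ to $\partial^-h$ and has a real capacity $c_h\ge 0$. Loops and parallel arcs are allowed. The set of *feasible flows* is

$$X=\Big\{\,x \;\Big|\; 0\le x\le c;\ \sum_{\partial^+h=i}x_h=\sum_{\partial^-h=i}x_h \text{ for all } i\in V\setminus\{s,t\}\Big\}.$$

A flow $\bar x\in X$ is *maximal* if $x\in X$ and $x\ge\bar x$ imply $x=\bar x$. Writing $\phi(x)$ for the net flow out of $s$, the minimum maximal flow problem of Shi and Yamamoto [9] is

$$(mmF)\qquad\left|\begin{array}{ll}\text{minimize}&\phi(x)\\ \text{subject to}&x\text{ is a maximal flow.}\end{array}\right.$$

Shigeno, Takahashi and Yamamoto [10] solved $(mmF)$ by combining a local search with a global technique of Phong and Tuyen [7]. For other methods see Gotoh et al. [3], Yamamoto and Zenke [11], and Lu et al. [5]. That a maximal flow maximizes *some* positively weighted sum follows from the theory of linear multicriteria programs, e.g., Isermann [4]. The main structural result of [10], Theorem 4.5 there, is that weights in $\{1,\dots,|E|\}$ suffice. Its proof, the only earlier one known to us, classifies the nodes by their connections to the terminals, builds one of two kinds of cut for each unsaturated arc, and adds up the resulting identities.

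The aim of this paper is to replace that construction by one formula and one inequality. The proof needs no cuts, no case distinction and no duality theorem.

The ingredients are classical. The absence of unsaturated cycles and of unsaturated paths between the terminals is observed in [10, Lemma 4.3(i)]. Certifying optimality by node potentials is standard, see Ford and Fulkerson [2], and the sum of cuts in [10] is implicitly such a certificate. Adjusting costs to make a given solution optimal is the idea of inverse optimization, see Ahuja and Orlin [1]. Manea [6] passes in a similar spirit from acyclicity to supporting utilities for random assignments. Our contribution is the choice of potential for this problem, which shortens the proof and gives sharp bounds.

Section 2 fixes notation. Section 3 proves the weight theorem and determines the best constant for the total weight. Section 4 derives the finite convergence of the algorithm of [10], and Section 5 concludes. No result of [10] is assumed.

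## 2. Preliminaries on Weighted Sums

Flows are column vectors and weights are row vectors. As in [10], $e$ and $\mathbf 1$ are the row and the column of ones. For a weight vector $\lambda$ let

$$\sigma(\lambda)=\max\{\,\lambda x\mid x\in X\,\},\qquad X(\lambda)=\{\,x\in X\mid \lambda x=\sigma(\lambda)\,\}.$$

The set $X(\lambda)$ is a nonempty face of the polytope $X$. If all weights are positive, it consists of maximal flows, because $x'\ge x$ and $x'\neq x$ imply $\lambda x'>\lambda x$.

**Definition 2.1.** A number $M$ is *sufficient* for the network if every maximal flow lies in $X(\lambda)$ for some $\lambda$ in

$$\Lambda=\{\,\lambda\mid \lambda\ge e;\ \lambda\mathbf 1=M\,\}.$$

Section 4 uses three textbook facts, for which see Schrijver [8]. Section 3 uses none of them.

- **(F1)** A nonempty polyhedron containing no line is the sum of its recession cone and the convex hull of its vertices.
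- **(F2)** A face of a polytope that has more than one point contains an edge at each of its vertices.
- **(F3)** If $c$ is integral, so is every vertex of $X$.

## 3. Weights of a Maximal Flow

The following is Theorem 4.5 of [10], with an additional bound in terms of the number of nodes.

**Theorem 3.1.** *Every maximal flow $\bar x$ maximizes $\lambda x$ over $X$ for some integral $\lambda$ with $1\le\lambda_h\le|E|$ for all $h\in E$. The weights can be chosen to satisfy $\lambda_h\le\max\{1,|V|-2\}$ as well.*

*Proof.* Merge $s$ and $t$ into one node, keeping all arcs. A feasible flow is conserved at this node too, because the net outflows of all nodes add up to zero. Call arc $h$ *unsaturated* if $\bar x_h<c_h$. The unsaturated arcs contain no directed cycle of the merged network, loops included, since otherwise $\bar x$ could be raised along it.

Let $\pi(i)\ge0$ be the largest number of arcs on a directed path of unsaturated arcs ending at node $i$, and define

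$$\delta_h=\pi(\partial^-h)-\pi(\partial^+h),\qquad \lambda_h=\max\{1,\delta_h\}.\tag{3.1}$$

A path of the merged network has at most $\min\{|E|,|V|-2\}$ arcs, which gives both bounds on $\lambda_h$.

By acyclicity, an unsaturated arc $h$ extends every unsaturated path ending at $\partial^+h$. Hence $\delta_h\ge1$, and so $\lambda_h=\delta_h$, for each unsaturated $h$. By conservation, every $x\in X$ satisfies

$$\delta x=\sum_i\pi(i)\Big(\sum_{\partial^-h=i}x_h-\sum_{\partial^+h=i}x_h\Big)=0.\tag{3.2}$$

Therefore

$$\lambda\bar x-\lambda x=(\lambda-\delta)(\bar x-x)=\sum_{h:\ \bar x_h=c_h}(\lambda_h-\delta_h)(c_h-x_h)\ge0.\qquad\square$$

Since $\lambda\mathbf 1\le|E|^2$, scaling $\lambda$ up shows that $M=|E|^2$ is sufficient, which is Corollary 4.6 of [10]. Counting the weights more carefully gives a better constant.

**Corollary 3.2.** *Every $M\ge\lfloor|E|^2/4\rfloor+1$ is sufficient.*

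*Proof.* Put $m=|E|$ and let $\bar x$ be a maximal flow. By scaling, it is enough to find $\lambda\ge e$ with $\bar x\in X(\lambda)$ and $\lambda\mathbf 1\le\lfloor m^2/4\rfloor+1$. The vector $e$ meets this bound because $(m-2)^2\ge0$. If $\bar x=0$, then $X=\{0\}$ by maximality, and we take $e$.

Otherwise take $\lambda$ from (3.1) and put $L=\max_i\pi(i)$. If $L=0$, then $\lambda=e$, so suppose $L\ge1$. On a longest unsaturated path the $L$ numbers $\delta_h$ are at least one and sum to at most $L$, so they all equal one. Since $\delta\bar x=0$ by (3.2) and $\bar x\ne0$, some further arc has $\delta_h\le0$. These $L+1$ arcs have weight one and the others have weight at most $L$. Thus

$$\lambda\mathbf 1\le L+1+(m-L-1)L=L(m-L)+1\le\lfloor m^2/4\rfloor+1.\qquad\square$$

**Example 3.3.** For integers $L,k\ge1$ take a path of $L$ arcs from $s$ to a node $u$, together with $k$ further arcs from $s$ directly to $u$. Give each of these arcs capacity $2$ and flow $1$. Add an arc from $u$ to a new node $t$, with capacity and flow $k+1$. This flow is maximal, since by conservation any augmentation would raise the flow on the last arc.

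One unit can be moved in either direction between the path and any direct arc. So if this flow maximizes $\lambda x$ with $\lambda\ge e$, each direct arc weighs as much as the whole path, which is at least $L=|V|-2$. Consequently $\lambda\mathbf 1\ge(k+1)L+1$. For $m\ge3$, the choice $L=\lfloor m/2\rfloor$ and $k=\lceil m/2\rceil-1$ gives a network of $m$ arcs with $\lambda\mathbf 1\ge\lfloor m^2/4\rfloor+1$. Hence, with parallel arcs allowed, neither the node bound of Theorem 3.1 nor the constant of Corollary 3.2 can be lowered.

## 4. Minimum Maximal Flow Problem

In this section the capacities are integral and $\Lambda$ is defined by a sufficient $M$, such as $|E|^2$. An *extreme maximal flow* is a maximal flow that is a vertex of $X$. Two of them are *neighbors* if they are joined by an edge of $X$ consisting of maximal flows. For a number $\alpha$ and a nonempty set $W$ of extreme maximal flows let

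$$\tau_\alpha(\lambda)=\max\{\,\lambda x\mid x\in X;\ \phi(x)\le\alpha\,\},$$

$$P(W)=\{\,(\lambda,\mu)\mid\lambda\in\Lambda;\ \mu\ge\lambda w\text{ for all }w\in W\,\},$$

where $\max\emptyset=-\infty$. The algorithm of [10], with its two search procedures written inline, is as follows.

ALGORITHM FOR $(mmF)$

⟨⟨Initialization⟩⟩
Take an extreme maximal flow $w^0$, for instance a vertex of $X(e)$. If it has no neighbor, output it and stop. Otherwise put $W=\{w^0\}$ and begin Iteration $1$.

⟨⟨Iteration $\nu$⟩⟩

⟨$\nu1$⟩ Starting at $w^{\nu-1}$, move to a neighbor of smaller flow value as long as there is one. Call the last flow $v^\nu$ and put $\alpha=\phi(v^\nu)-1$.

⟨$\nu2$⟩ If $\tau_\alpha(\lambda)<\mu$ at every vertex $(\lambda,\mu)$ of $P(W)$, output $v^\nu$ and stop. Otherwise pick a vertex with $\tau_\alpha(\lambda)\ge\mu$.

⟨$\nu3$⟩ If $\sigma(\lambda)>\mu$, add a vertex of $X(\lambda)$ to $W$ and return to Step $\nu2$.

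⟨$\nu4$⟩ Otherwise take $x$ attaining $\tau_\alpha(\lambda)$, and let $w^\nu$ be a vertex minimizing $\phi$ over the smallest face of $X$ containing $x$. This *completes* the iteration. Begin Iteration $\nu+1$.

**Theorem 4.1.** *Let the capacities be integral and let $M$ be sufficient. Then the algorithm stops after finitely many steps with an optimum solution of $(mmF)$. It completes at most $\phi(w^0)-\phi^*$ iterations, where $\phi^*$ is the optimum value, and hence at most $\phi(w^0)$ if $\phi^*\ge0$.*

*Proof.* The maximal flows are the union of the faces $X(\lambda)$ with $\lambda\in\Lambda$. So $(mmF)$ has an optimum solution $y$ that is a vertex of $X$. Fix $\lambda^*\in\Lambda$ with $y\in X(\lambda^*)$.

We first show finiteness. Step $\nu1$ never revisits a vertex. A vertex $u$ added in Step $\nu3$ is new, because $\lambda u=\sigma(\lambda)>\mu\ge\lambda w$ for all $w\in W$, so this step occurs finitely often. In Step $\nu4$ we have $\lambda x=\tau_\alpha(\lambda)\ge\mu\ge\sigma(\lambda)$. Hence $x$, and with it the smallest face containing $x$, lies in $X(\lambda)$. Thus $w^\nu$ is an extreme maximal flow and

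$$\phi^*\le\phi(w^\nu)\le\phi(x)\le\alpha\le\phi(w^{\nu-1})-1.$$

This proves finiteness and the bound on the iterations.

Suppose the algorithm stops in Step $\nu2$ and $v^\nu$ is not optimum. Then $\phi(y)\le\alpha$ by (F3), so $\lambda y\le\tau_\alpha(\lambda)<\mu$ at every vertex of $P(W)$. The recession cone of $P(W)$ is $\{(0,\theta)\mid\theta\ge0\}$. By (F1), the linear function $\mu-\lambda y$ is therefore positive on all of $P(W)$. But it vanishes at $(\lambda^*,\lambda^*y)\in P(W)$, a contradiction.

Finally suppose $w^0$ has no neighbor. We use the usual connectedness argument. The set $K=\{\lambda\in\Lambda\mid w^0\in X(\lambda)\}$ is nonempty and closed. For $\lambda\in K$, (F2) gives $X(\lambda)=\{w^0\}$, so $\lambda w^0>\lambda u$ for each of the finitely many other vertices $u$ of $X$. Hence $K$ is also open in the convex set $\Lambda$, and $K=\Lambda$. In particular $y\in X(\lambda^*)=\{w^0\}$, so $w^0$ is optimum. $\square$

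Theorem 4.2 of [10] states the bound $\phi(w^0)$. Its proof counts the flows $w^\nu$, as we do, and takes their values to be nonnegative. This is automatic when no arc enters $s$. In general the term $\phi^*$ cannot be dropped: a single arc of capacity one from $t$ to $s$ has $\phi(w^0)=-1$.

## 5. Conclusions

Once source and sink are merged, the unsaturated arcs of a maximal flow are acyclic, and their longest paths give supporting weights through (3.1). This proves the weight theorem of Shigeno, Takahashi and Yamamoto for arbitrary nonnegative capacities. It also shows that $\lfloor|E|^2/4\rfloor+1$ is the smallest constant sufficient for all networks with $|E|$ arcs, parallel arcs allowed. For integral capacities, the finite convergence of their algorithm then needs only basic facts on polyhedra. We have not examined whether the smaller constant improves the running time.
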